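\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage{xcolor}
\usepackage{enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,allcolors=blue!55!black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newcommand{\CEA}{\operatorname{CEA}}

\title{A Short Proof of the Audit-Minimality Characterization\\
of Constrained Equal Awards for Binary Claims}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Risk-neutral claimants privately know whether their claims are low or high, and the estate more than covers the low level for everyone. High reports can be audited perfectly, with a fixed sanction for a lie. \citet{Ertemel2026} proves that, among claim-bounded and efficient rules that treat equals equally, constrained equal awards (CEA) alone makes truth-telling weakly dominant with the fewest expected audits at every profile. We give a simpler proof of the full theorem. At a profile where a rule needs no more audits than CEA, it can pay nobody more than CEA does. The two rules pay the same total, so their awards coincide. This comparison yields the audit bound and uniqueness together, with no case analysis on scarcity.
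\end{abstract}

\section{Introduction}

In a claims problem, an estate must be shared among people who are jointly owed more than it contains \citep{ONeill1982,Thomson2019}. If claims are self-reported, they have to be checked, and the amount of checking depends on how the estate is shared.

The constrained equal awards rule (CEA) honors each claim up to a common ceiling. For an estate $E$ and reported claims $r$, it pays
\[
 \CEA_i(r)=\min\{r_i,\lambda\},
 \qquad\text{with $\lambda\ge0$ such that }\ \sum_j\min\{r_j,\lambda\}=\min\Bigl\{E,\sum_jr_j\Bigr\}.
\]
\citet[Theorem~1]{Ertemel2026} characterizes this rule by the cost of enforcing it. His model has two claim levels, an estate strictly between the all-low and all-high totals, risk-neutral claimants, perfect simultaneous audits of high reports, and a fixed sanction. Among claim-bounded and efficient rules that treat equals equally, CEA is the only one that minimizes, at every report profile, the expected number of audits needed to make truth-telling weakly dominant. It is also the only one that always minimizes the gain from an unaudited exaggeration, called the reporting premium.

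The original proof, the only one we know of, makes a round trip. It first bounds premiums from below, with cases according to whether the estate is scarce and whether anyone reports low. It converts the premiums into audit thresholds, one for each rule and claimant, and sums them. For uniqueness it returns through both steps, from minimal audits to minimal premiums and from minimal premiums to the awards of CEA. We prove the same theorem, under the same assumptions, in a single pass from audits to awards. Apart from checking that Ertemel's audit policy works for CEA, we need a three-sentence lemma and one chain of inequalities.

The model, the theorem, the optimal policy and its incentive check are due to \citet{Ertemel2026}. So are the ideas of testing a policy against a lone liar and of combining the cap on low awards with the budget. Our lemma is an elementary instance of the familiar fact that CEA is the most equal feasible division; see \citet{SchummerThomson1997} for the range and the variance, \citet{BosmansLauwers2011} for the Lorenz order, and \citet{TewariTewari2026} for a recent account. Incentive constraints that tie payments to verification go back to \citet{Townsend1979} and \citet{BorderSobel1987}. In a different model, \citet{ZumerSegalHaleviSarne2026} compare claims rules when litigation costs, rather than audits, discipline reports. The proof below relies on no result from these papers.

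To see the argument, suppose that at some profile a rule is enforced with no more audits than Ertemel's policy uses for CEA. Then some high reporter is audited no more often than under that policy. If her award exceeded her CEA award, a low type in her place would lie. Equal treatment passes this ceiling to the other high reporters, while low reporters are already paid in full by CEA. Nobody receives more than under CEA and the total is the same, so there is no slack anywhere, either in the awards or in the audits.

\section{Model}

We use the setting and notation of \citet{Ertemel2026}. The claimants form a set $N=\{1,\dots,n\}$ with $n\ge2$. The parameters are two claim levels $0<L<H$, an estate $E\in(nL,nH)$, and a sanction $p>0$. Put $D\equiv H-L$ and $R\equiv E-nL$, both positive. True claims $c$ and reports $r$ lie in $\{L,H\}^n$, and $\mathcal H(r)\equiv\{i:r_i=H\}$. Whenever a profile $r$ is under discussion, $m$ stands for $|\mathcal H(r)|$.

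A \emph{rule} is a map $F:\{L,H\}^n\to\mathbb R^n$. We call it \emph{admissible} if at every $r$ it satisfies \emph{claim boundedness}, $0\le F_i(r)\le r_i$ for all $i$; \emph{efficiency}, $\sum_iF_i(r)=\min\{E,\sum_ir_i\}$; and \emph{equal treatment of equals}, $F_i(r)=F_j(r)$ whenever $r_i=r_j$. CEA is admissible by its definition. For $m\ge1$, the total to be paid is $nL+\min\{R,mD\}$, which is reached with the ceiling $\lambda=L+R/m$. Therefore
\begin{equation}\label{eq:cea}
 \CEA_i(r)=
 \begin{cases}
  L&\text{if }r_i=L,\\
  L+\delta_m^*&\text{if }r_i=H,
 \end{cases}
 \qquad\text{where }\ \delta_m^*\equiv\min\{D,R/m\}>0.
\end{equation}
For $m=0$, every admissible rule pays $L$ to everyone.

An \emph{audit policy} $\alpha$ specifies, for each $r$, a lottery $\alpha(\cdot\mid r)$ over subsets of $\mathcal H(r)$. The members of the drawn set are audited at once. Each of them whose true claim is $L$ has her report changed to $L$ and pays $p$, which is not added to the estate. The rule is then applied to the corrected reports. A claimant maximizes her expected award minus her expected sanction. The expected number of audits at $r$, denoted $N_\alpha(r)$, is the sum of the high reporters' audit probabilities.

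Let $\mathcal A_p(F)$ be the set of policies that make $F$ \emph{dominant-strategy incentive compatible} (DSIC): whatever the true claims and the others' reports, each claimant weakly prefers to report her true claim. Define
\[
 A_F(r)\equiv\min_{\alpha\in\mathcal A_p(F)}N_\alpha(r).
\]
Finitely many weak linear inequalities cut $\mathcal A_p(F)$ out of a product of simplices, so the minimum is attained if the set is nonempty. We read it as $+\infty$ otherwise.\footnote{The set is in fact nonempty for every admissible $F$, although our proof does not need this. As in \citet{Ertemel2026}, audit every high report. An exaggeration then yields the truthful payoff minus $p$. A high type obtains at most $L$ by reporting low, and more than $L$ by reporting high, since Lemma~\ref{lem:rigid} rules out paying a high reporter less than CEA does.}

\begin{definition}[Profilewise audit-minimality]
An admissible $F$ is \emph{profilewise audit-minimal} if there is no admissible $G$ and profile $r$ with $A_G(r)<A_F(r)$.
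\end{definition}

The \emph{reporting premium} of $i\in\mathcal H(r)$ is
\[
 \Delta_i^F(r)\equiv F_i(r)-F_i(L,r_{-i}),
\]
where $(L,r_{-i})$ is $r$ with its $i$th entry lowered to $L$. Finally, for $m\ge1$ put
\begin{equation}\label{eq:q}
 q_m^*\equiv\frac{\delta_m^*}{\delta_m^*+p}\in(0,1),
 \qquad\text{so that}\qquad (1-q_m^*)\,\delta_m^*=q_m^*\,p.
\end{equation}

\section{Results}

\begin{lemma}[One award suffices]\label{lem:rigid}
If $F$ is admissible and $F_i(r)\le\CEA_i(r)$ for some $i\in\mathcal H(r)$, then $F(r)=\CEA(r)$.
\end{lemma}

\begin{proof}
By equal treatment, $F_j(r)\le\CEA_j(r)$ for every high reporter $j$. By claim boundedness, the same holds for every low reporter, whom CEA pays in full. By efficiency the two vectors have the same sum, so they are equal.
\end{proof}

\begin{theorem}[Ertemel's characterization of CEA]\label{thm:main}
Let $\alpha^*$ audit all high reporters together with probability $q_m^*$ when there are $m\ge1$ of them, and audit nobody otherwise. Then $\alpha^*$ makes CEA DSIC, and $A_{\CEA}(r)=N_{\alpha^*}(r)$ at every $r$. This value is $m\,q_m^*$ for $m\ge1$ and $0$ for $m=0$. Furthermore, three conditions on an admissible rule $F$ are equivalent:
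\begin{enumerate}[label=(\alph*)]
 \item\label{it:cea} $F=\CEA$;
 \item\label{it:delta} $\Delta_i^F(r)=\delta_m^*$ for all $r$ and all $i\in\mathcal H(r)$;
 \item\label{it:min} $F$ is profilewise audit-minimal.
\end{enumerate}
\end{theorem}

\begin{proof}
Under CEA and $\alpha^*$, whatever the others' claims and reports, \eqref{eq:cea} shows that a low report pays $L$ and a true high report pays more than $L$. After a false high report, one of $m$ high reports in all, either nobody is audited or the liar is caught. By \eqref{eq:q}, she expects $L+(1-q_m^*)\delta_m^*-q_m^*p=L$. Thus $\alpha^*\in\mathcal A_p(\CEA)$.

At the all-low profile, all admissible rules agree and nobody is audited, so from now on let $m\ge1$. We have just shown that $A_{\CEA}(r)\le N_{\alpha^*}(r)=m\,q_m^*$. We claim that, for every admissible $F$,
\begin{equation}\label{eq:key}
 A_F(r)\le m\,q_m^*
 \quad\Longrightarrow\quad
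 F(r)=\CEA(r)\ \text{ and }\ A_F(r)=m\,q_m^*.
\end{equation}
Take a policy attaining $A_F(r)$, and let $i$ be a high reporter with the smallest audit probability $q$ at $r$. Then $mq\le A_F(r)\le m\,q_m^*$, so $q\le q_m^*<1$. If $c_i=L$ and everyone else is truthful, $i$'s lie gains her $\Delta_i^F(r)$ when she is not audited and costs her $p$ when she is. DSIC therefore gives $(1-q)\Delta_i^F(r)\le qp$. Together with $F_i(L,r_{-i})\le L$ and \eqref{eq:q}, this yields
\[
 F_i(r)\ \le\ L+\Delta_i^F(r)\ \le\ L+\frac{q\,p}{1-q}\ \le\ L+\frac{q_m^*\,p}{1-q_m^*}\ =\ \CEA_i(r).
\]
By Lemma~\ref{lem:rigid}, $F(r)=\CEA(r)$. The two ends of the chain are then equal, so $q=q_m^*$ and hence $A_F(r)=m\,q_m^*$. This proves \eqref{eq:key}.

By \eqref{eq:key}, no admissible rule has $A_F(r)<m\,q_m^*$. So $A_{\CEA}(r)=m\,q_m^*$ and CEA satisfies \ref{it:min}; it satisfies \ref{it:delta} by \eqref{eq:cea}. Conversely, at every $r$ with $m\ge1$, condition \ref{it:min} gives the hypothesis of \eqref{eq:key}, while \ref{it:delta} gives $F_i(r)\le L+\Delta_i^F(r)=\CEA_i(r)$, the hypothesis of Lemma~\ref{lem:rigid}. Each therefore implies \ref{it:cea}.
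\end{proof}

The saving comes from bounding awards from above. Claim boundedness and deterrence both impose ceilings, and Lemma~\ref{lem:rigid} turns these ceilings into equalities whether or not the estate is scarce. No premium floor or audit floor has to be established beforehand, and no rule-specific threshold has to be defined. The monotonicity of $\delta_m^*$ in $m$, which the original incentive check invokes, is not used either.

Implication \eqref{eq:key} concerns a single profile: a rule that matches CEA's audits at $r$ matches its awards at $r$. This gives the comparison of expected costs directly. For a cost $\kappa>0$ per audit and a prior $\mu$ on $\{L,H\}^n$, the cost of enforcing $F$ under truthful reporting is
\[
 C_F(\mu)\equiv\kappa\min_{\alpha\in\mathcal A_p(F)}\mathbb E_{c\sim\mu}\bigl[N_\alpha(c)\bigr].
\]
The next statement contains Corollary~1 of \citet{Ertemel2026}, where uniqueness is stated for rules that are optimal under all priors.

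\begin{corollary}[Expected verification cost]
If $F$ is admissible, then $C_F(\mu)\ge C_{\CEA}(\mu)$ for every prior $\mu$, strictly so if $F$ differs from CEA at a profile of positive probability. In particular, under any one prior with full support, CEA is the only admissible rule of least cost.
\end{corollary}

\begin{proof}
Let $\alpha$ attain $C_F(\mu)$. By \eqref{eq:key}, $N_\alpha(c)\ge A_F(c)\ge N_{\alpha^*}(c)$ whenever $c$ has a high claim, and the second inequality is strict if $F(c)\ne\CEA(c)$. At the all-low profile the rules agree and all three terms vanish. Take expectations and use $\kappa\,\mathbb E_{c\sim\mu}[N_{\alpha^*}(c)]\ge C_{\CEA}(\mu)$.
\end{proof}

\section{Conclusion}

In Ertemel's binary model, a limit on audits is a limit on awards. With the auditing that CEA requires, an admissible rule can pay no claimant more than CEA does, and efficiency obliges it to pay each of them exactly that much. The optimality of CEA and its uniqueness both follow from this observation.

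The argument uses the restriction to two claim levels, since equal treatment must carry one claimant's ceiling to everyone whom CEA does not pay in full. We make no claim about larger claim spaces.

\section*{Declaration of generative AI and AI-assisted technologies in manuscript preparation}
This note, including its proofs, was written by Claude (Anthropic), an AI system.

\end{document}
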